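# Separable Regret Implies a Single Distribution over the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Park (2026) axiomatize dynamically consistent minimax regret on finite spaces. One of their axioms requires choice among bets on the data to be menu independent, and it is the source of the single marginal distribution in their criterion. We show that this axiom follows from the others under a richness condition, and we determine exactly when it is redundant on finite spaces. Our characterization holds for standard Borel data spaces and Polish parameter spaces, without full support. We also characterize the criteria that remain when a second axiom, C-betweenness, is removed: they are power means of interim weighted regret, still under a single marginal.

## 1 Introduction

A statistical decision rule is selected before the data are seen and carried out afterwards. Lim and Park (2026) show that ex ante minimax rules can call for actions that the decision maker (DM) would be reluctant to take when the time comes. They propose criteria that avoid this conflict. In the regret version, the DM holds one distribution $\mu$ over the data $z$ and anticipates a set $\mathcal Q_z$ of beliefs about the parameter $\theta$. She evaluates a rule with regret $r$ by

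$$\int \sup_{q\in\mathcal Q_z}\mathbb E_q[r(z,\theta)]\,\mu(dz). \tag{1}$$

Their Theorem 2 gives a behavioral characterization of (1), and their Theorem 1 does the same for the loss version.

These theorems have two limitations. First, the absence of ambiguity about the data is imposed by an axiom of its own. For regret, this is Independence of Irrelevant Alternatives (IIA) on acts that depend only on the data. A DM who turns to minimax regret because she lacks a prior has no evident reason to accept it. Second, both spaces are finite, which excludes Gaussian data and confidence intervals for a real parameter.

Our first contribution is to derive the single marginal. Theorem 2 below characterizes (1) without the IIA axiom, provided that choice is *rich*. On finite spaces, richness means that at least three realizations are possible and at most one of them leaves the DM certain of $\theta$. Proposition 1 shows that this condition cannot be weakened, apart from the trivial case of one possible realization.

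The reason is a feature of regret. A rule that is never chosen can still raise the benchmark against which other rules are judged. Lim and Park's separability axiom requires that such a change at one realization leave intact a tie between rules that differ only elsewhere. This turns out to force additivity across realizations.

Our second contribution is to remove C-betweenness as well. Theorem 3 shows that the remaining axioms characterize an $L^p(\mu)$ mean of interim worst-case weighted regrets, with $p$, $\mu$, and the weighted beliefs all identified. The IIA axiom is then equivalent to $p=1$.

Our third contribution is to prove these results, and the characterization for loss, for all bounded measurable acts on general spaces. Individual realizations may be null, and the interim beliefs need not have a dominating measure. The one additional axiom is a continuity condition that is automatic on finite spaces.

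### 1.1 Related Literature

The closest work is Lim and Park (2026), whose criteria include the Gamma\*-minimax criterion of Lim (2026). The static theory is due to Hayashi (2008) and Stoye (2011), and our reduction of choice to a functional of regret adapts Stoye's argument. Hayashi's smooth model, which averages a power of regret under one prior on all states, is the antecedent of our exponent $p$. Weighted regret is due to Halpern and Leung (2015).

Epstein and Schneider (2003) relate dynamic consistency to rectangular sets of priors. Hayashi (2011) and Halpern and Leung (2016) give counterparts for regret. Rectangularity permits many marginals over the data. At the other extreme, Hayashi (2011) shows that consistency with respect to both information and changing opportunities eliminates menu dependence altogether. Under the axioms of Theorem 2, menu dependence disappears for bets on the data, while ambiguity about the parameter is unrestricted.

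Passing from separability to additivity is a classical theme (Gorman, 1968; Maskin, 1978), and the functional equation we reach was solved by Bohnenblust (1940). The new step is to obtain that equation from the effect of unchosen rules (Lemmas A.4 and A.5). On general spaces, our continuity conditions and use of capacities follow Bartl (2020). He starts from a conditional functional defined at every realization, whereas we must construct it from ex ante choice. We do so by Radon–Nikodym differentiation, a device familiar from randomly normed spaces (Haydon, Levy, and Raynaud, 1991).

Section 2 sets up the model. Section 3 states the characterizations and shows that richness is needed. Section 4 applies them to a Gaussian experiment, and Section 5 concludes. Proofs are collected in the appendix.

## 2 Model

### 2.1 Preliminaries

The data space $Z$ is standard Borel and the parameter space $\Theta$ is Polish. An *event* is a measurable subset of $Z\times\Theta$, and we identify $E\subseteq Z$ with $E\times\Theta$.

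Fix finite measurable partitions $\mathcal Z_1,\mathcal Z_2,\dots$ of $Z$, each at least as fine as the last, that together generate its $\sigma$-algebra. Their members are called *cells*. One can think of $\mathcal Z_n$ as recording the data to $n$ digits. When $Z$ is finite, every $\mathcal Z_n$ is the partition into singletons.

A decision rule is identified with its *utility act*, which gives its payoff at each $(z,\theta)$. Let $\mathcal D$ be the set of bounded measurable real functions on $Z\times\Theta$, with supremum norm $\|\cdot\|$, and let $\mathcal D_+$ contain the nonnegative ones. Real numbers denote constant acts. An act is *$Z$-measurable* if it does not depend on $\theta$. The act $\delta_E\phi$ equals $\delta$ on $E$ and $\phi$ elsewhere.

### 2.2 Ex Ante Decisions

A *menu* is a nonempty finite set $M\subset\mathcal D$. A choice correspondence selects a nonempty $C(M)\subseteq M$ from each menu. The *frontier* of $M$ is the pointwise maximum $\overline M=\max_{\beta\in M}\beta$, and the regret of $\delta\in M$ is $\overline M-\delta$.

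An event $A$ is *null* if $-1_A\in C(\{0,-1_A\})$. A cell is *inconclusive* if it is the union of two disjoint non-null events. It is *conclusive* if it is neither null nor inconclusive.

**Definition 1 (Richness).** $C$ is *non-trivial* if some event and its complement are both non-null. It is *rich* if, for all sufficiently large $n$, the partition $\mathcal Z_n$ has at least three non-null cells and at most one conclusive cell.

Richness concerns only which events the DM considers possible.

### 2.3 Interim Decisions

A *weighted belief correspondence* $\mathcal W$ assigns to each $z$ a convex, weakly compact set $\mathcal W_z$ of subprobability measures on $\Theta$. Each $\mathcal W_z$ must contain a probability measure, and the graph of $\mathcal W$ must be measurable. The total mass of a measure is the weight placed on that belief.

We call $\mathcal W$ *solid* if $0\le q'\le q\in\mathcal W_z$ implies $q'\in\mathcal W_z$. If instead all its members are probability measures, we call it a *belief correspondence* and write $\mathcal Q$.

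Write $q(f)=\int f\,dq$ and $r_z=r(z,\cdot)$. After observing $z$, the DM evaluates regret $r$ by $\sup_{q\in\mathcal W_z}q(r_z)$. This function of $z$ is universally measurable, because its strict upper level sets are projections of Borel sets. Integrals over $Z$ are taken with respect to completed measures.

## 3 Dynamically Consistent Optimality Criteria

### 3.1 Preliminaries

For $p\in[1,\infty)$, a probability measure $\mu$ on $Z$, and a weighted belief correspondence $\mathcal W$, define

$$I_{p,\mu,\mathcal W}(r)=\left(\int\Big[\sup_{q\in\mathcal W_z}q(r_z)\Big]^p\mu(dz)\right)^{1/p},\qquad r\in\mathcal D_+ .$$

**Definition 2 (Minimax Loss).** A preference on $\mathcal D$ has a *dynamically consistent minimax loss* representation $(\mu,\mathcal Q)$ if it is represented by $\delta\mapsto\int\inf_{q\in\mathcal Q_z}q(\delta_z)\,\mu(dz)$.

**Definition 3 (Minimax Regret).** $C$ has a *power regret* representation $(p,\mu,\mathcal W)$ if, for every menu $M$,

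$$C(M)=\operatorname*{arg\,min}_{\delta\in M}I_{p,\mu,\mathcal W}(\overline M-\delta).$$

This is a *dynamically consistent minimax regret* representation $(\mu,\mathcal Q)$ if $p=1$ and $\mathcal W=\mathcal Q$ is a belief correspondence.

All of these criteria are dynamically consistent. If some feasible rule is interim optimal at almost every $z$, then the ex ante optimal rules are exactly the rules with that property.

Under Definition 3, a cell is conclusive only when $\mu$ restricted to it is carried by one point $z$ and all of $\mathcal W_z$ is carried by one $\theta$. Since cells separate points, richness holds whenever $\mu$ is atomless.

### 3.2 Axiomatics

#### 3.2.1 Dynamically Consistent Minimax Loss

Let $\succsim$ be a complete and transitive relation on $\mathcal D$. The first three axioms are those of Lim and Park, with cells in place of single realizations and with null cells allowed.

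**Axiom L1 ($Z$-SEU).** On $Z$-measurable acts, $\succsim$ is represented by expectation under a probability measure.

**Axiom L2 ($Z$-Separability).** For each cell $E$, whether $\delta_E\phi\succsim\beta_E\phi$ does not depend on $\phi$. We denote this relation by $\delta\succsim_E\beta$.

**Axiom L3 (Conditional MEU).** Each $\succsim_E$ is either complete indifference or a maxmin preference in the sense of Gilboa and Schmeidler (1989). The latter means that it is represented by a monotone, positively homogeneous, superadditive $U_E$ with $U_E(\delta+t)=U_E(\delta)+t$ for constants $t$.

**Axiom L4 (Monotone Continuity).** If $\delta_k\downarrow\delta$ pointwise and $\delta_k\succsim\beta$ for all $k$, then $\delta\succsim\beta$. If $\delta_k\uparrow\delta$ pointwise, each $\delta_k$ is continuous in $\theta$, and $\beta\succsim\delta_k$ for all $k$, then $\beta\succsim\delta$.

The restriction to continuous acts in the second clause leaves room for worst-case evaluation over a confidence interval.

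**Theorem 1.** *Axioms L1–L4 hold if and only if $\succsim$ has a dynamically consistent minimax loss representation. The measure $\mu$ is unique, and $\mathcal Q_z$ is unique for $\mu$-almost every $z$.*

*Proof.* See Appendix A.2.

#### 3.2.2 Dynamically Consistent Minimax Regret

The first axiom collects conditions from Stoye (2011). Acts are measured in utility, so we take as given that choice among constants is by size, and we state the conditions using the pointwise order.

**Axiom R1 (Regret-Based Choice).** $C$ is non-trivial and satisfies the following.

1. *Monotonicity.* If $\delta\in M$, $\beta\in C(M)$, and $\delta\ge\beta$, then $\delta\in C(M)$.
2. *Independence.* $C(\lambda M+(1-\lambda)\delta)=\lambda C(M)+(1-\lambda)\delta$ for $\lambda\in(0,1)$.
3. *Independence of never strictly optimal alternatives (INA).* If $M\subseteq N$ and $\overline M=\overline N$, then $C(N)\cap M\in\{C(M),\emptyset\}$.
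4. *Mixture continuity.* Let $\delta\notin M$, $C(M\cup\{\delta\})=\{\delta\}$, $\beta\in M$, and $\psi\in\mathcal D$. For some $\lambda\in(0,1)$, the acts $\delta'=\lambda\delta+(1-\lambda)\psi$ and $\beta'=\lambda\beta+(1-\lambda)\psi$ satisfy $C(M\cup\{\delta'\})=\{\delta'\}$ and $\beta'\notin C(M\cup\{\delta,\beta'\})$.
5. *Ambiguity aversion.* Any mixture of two members of $C(M)$ that belongs to $M$ belongs to $C(M)$.

Lim and Park's restatement of condition 4 omits $\delta$ from the last menu. We read this as a misprint, since the condition would otherwise fail when $M=\{\beta\}$ and $\psi=\beta$.

The next axiom is their separability axiom, unchanged when $Z$ is finite.

**Axiom R2 ($Z$-Separable Choice).** For each cell $E$, if $\delta_E\phi,\delta_E\phi'\in C(M)$, then for every $\beta$,

$$\delta_E\phi\in C(M\cup\{\beta_E\phi\})\iff\delta_E\phi'\in C(M\cup\{\beta_E\phi'\}).$$

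**Axiom R3 (Monotone Continuity).** Let $\overline M=0$, and let $\delta_k,\delta\le0$ be acts.

1. If $\delta_k\downarrow\delta$ pointwise and $\delta_k\in C(M\cup\{\delta_k\})$ for all $k$, then $\delta\in C(M\cup\{\delta\})$.
2. If $\delta_k\uparrow\delta$ pointwise, each $\delta_k$ is continuous in $\theta$, and $\beta\in M\cap C(M\cup\{\delta_k\})$ for all $k$, then $\beta\in C(M\cup\{\delta\})$.

On finite spaces, R1 implies R3 (Lemma A.3). Lim and Park use two further conditions.

**Axiom R4 (C-Betweenness).** Suppose the set $\{\beta(z,\theta):\beta\in M\}$ does not depend on $(z,\theta)$. Suppose also that $M$ contains $\delta$, a constant $x$, and a mixture of the two. If neither $\delta$ nor $x$ is chosen from $M$, then neither is the mixture.

**Axiom R5 (IIA on $Z$-Measurable Acts).** If $M\subseteq N$ are menus of $Z$-measurable acts, then $C(N)\cap M\in\{C(M),\emptyset\}$.

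Our main result dispenses with R5.

**Theorem 2.**

*(i) A rich $C$ satisfies Axioms R1–R4 if and only if it has a dynamically consistent minimax regret representation. In particular, for rich $C$, Axioms R1–R4 imply R5.*

*(ii) A non-trivial $C$, rich or not, satisfies Axioms R1–R5 if and only if it has such a representation.*

*In both cases $\mu$ is unique, and $\mathcal Q_z$ is unique for $\mu$-almost every $z$.*

*Proof.* See Appendix A.3.

For finite spaces with $|Z|\ge2$ and full support, part (ii) is Theorem 2 of Lim and Park. The next result shows that the single marginal does not depend on C-betweenness either.

**Theorem 3.** *A rich $C$ satisfies Axioms R1–R3 if and only if it has a power regret representation $(p,\mu,\mathcal W)$. The exponent $p$ and the measure $\mu$ are unique. The correspondence $\mathcal W$ can be taken solid, and it is then unique $\mu$-almost everywhere. Axiom R5 holds if and only if $p=1$.*

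*Proof.* See Appendix A.3.

### 3.3 Discussion

An example shows how ambiguity about the data conflicts with separability.

**Example 1 (Rectangular Beliefs).** Let $Z=\{1,2,3\}$ and $\Theta=\{\theta,\theta'\}$. The DM entertains every marginal that gives each realization probability at least $1/4$, together with every interim belief. Writing $v_z$ for the maximal regret at $z$, she minimizes

$$\tfrac14\big(v_1+v_2+v_3+\max\{v_1,v_2,v_3\}\big).$$

Suppose two chosen rules agree at $z=1$ and have regret profiles $(0,3,0)$ and $(0,2,2)$. Both score $6/4$. Add a rule that copies either one away from $z=1$, pays $3$ more than they do at $(1,\theta)$, and pays far less at $(1,\theta')$. It is not chosen, but the profiles become $(3,3,0)$ and $(3,2,2)$. The scores are now $9/4$ and $10/4$, so R2 fails.

This criterion is strictly increasing in each $v_z$, and hence dynamically consistent. Axiom R2 therefore asks for more than dynamic consistency, and Theorems 2 and 3 identify its full content.

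The effect is specific to regret. Applied to losses, the same formula satisfies L2–L4 and violates L1. Thus L1 cannot be removed from Theorem 1.

We next determine when R5 is redundant on finite spaces. For $T\subseteq Z\times\Theta$, write $T_z=\{\theta:(z,\theta)\in T\}$.

**Proposition 1.** *Let $Z$ and $\Theta$ be finite and $|T|\ge2$. Let $m$ count the $z$ with $T_z\neq\emptyset$, and let $\ell$ count those with $|T_z|=1$. The following are equivalent.*

*(a) Every $C$ that satisfies R1–R4 and has $T$ as its set of non-null points satisfies R5.*

*(b) Either $m=1$, or $m\ge3$ and $\ell\le1$.*

*Proof.* See Appendix A.4.

## 4 Application: Evidence Aggregation

In the evidence aggregation problem studied by Lim and Park, $\Theta$ is a closed subset of $\mathbb R^3$ and $z\sim P_\theta=N((\theta_1,\theta_2),\sigma^2I_2)$. Let $\hat\Theta(z)$ be a nonempty compact set estimate with Borel graph. The as-if procedure of Manski (2021) takes $\mathcal Q_z$ to be all probability measures on $\hat\Theta(z)$. This is a belief correspondence, and any $\mu$ with a density makes choice rich.

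Theorem 2(i) therefore covers this procedure, which lies outside the finite theory. Choice among bounded acts identifies $\mu$ and almost every $\hat\Theta(z)$. The criterion's value at an unbounded regret $r$ is then determined as the increasing limit of its values at $\min\{r,k\}$.

The results also limit what a DM who cares only about risk functions can do. Let $\theta\mapsto P_\theta$ be a measurable family of sampling distributions, and put $U(\delta,\theta)=\int\delta(z,\theta)P_\theta(dz)$. Call $C$ *risk-based* if two members of a menu with the same $U(\delta,\cdot)$ are always chosen or rejected together. Lim (2026) observes that reducing rules to risk functions loses information relevant to dynamically consistent criteria. In our class, only Bayesian choice survives the reduction.

**Corollary 1.** *Suppose some measurable $E\subseteq Z$ has $0<P_\theta(E)<1$ for all $\theta$, as in the Gaussian model. If $C$ is rich, risk-based, and satisfies R1–R3, then there is a prior $\pi$ such that $C$ maximizes $\int U(\delta,\theta)\,\pi(d\theta)$ on every menu.*

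*Proof.* See Appendix A.5.

## 5 Conclusion

For rich regret-based choice, separability across data realizations implies a single marginal distribution over the data. With C-betweenness, it yields exactly the criterion of Lim and Park, for discrete and continuous experiments alike. Without C-betweenness, the only new freedoms are an exponent and weights on interim beliefs. A DM who accepts the other axioms and wishes to express ambiguity about the data must therefore give up separable choice.

## Appendix A: Proofs

### A.1 Integral Representation

A *regret functional* is a monotone, positively homogeneous, subadditive map $I:\mathcal D_+\to\mathbb R_+$ with $I(1)=1$. It is 1-Lipschitz in the supremum norm. It is unaffected by changes on an event $B$ with $I(1_B)=0$. We use four further properties.

- **(Up)** If $r_k\uparrow r$ in $\mathcal D_+$, then $I(r_k)\to I(r)$.
- **(Down)** If $r_k\downarrow r$ in $\mathcal D_+$ and each $r_k$ is continuous in $\theta$, then $I(r_k)\to I(r)$.
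- **(Add$_p$)** $I(r)^p=\sum_{E\in\mathcal Z_n}I(r1_E)^p$ for all $n$ and $r$.
- **(Shift)** $I(r+t)=I(r)+t$ for all $r$ and all constants $t\ge0$.

We also use Choquet's capacitability theorem (Kechris, 1995, Theorem 30.13) in the following form. Let $\gamma$ be a finite, nonnegative, monotone function on all subsets of a compact metrizable space. Suppose it is continuous along increasing sequences of sets and along decreasing sequences of compact sets. Then, for every Borel $B$, the value $\gamma(B)$ is the supremum of $\gamma$ over compact subsets of $B$.

**Lemma A.1.** *Fix $p\in[1,\infty)$. A map $I$ is a regret functional satisfying (Up), (Down), and (Add$_p$) if and only if $I=I_{p,\mu,\mathcal W}$ for some $\mu$ and $\mathcal W$. One can take $\mathcal W$ solid. If $p=1$, one can take it to be a belief correspondence if and only if (Shift) holds. The measure $\mu$ is unique, and within either class the correspondence is unique $\mu$-almost everywhere.*

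*Proof.* The map $I_{p,\mu,\mathcal W}$ is a regret functional by Minkowski's inequality, and (Add$_p$) is immediate. Monotone convergence and an exchange of suprema give (Up). For (Down), the continuous maps $q\mapsto q((r_k)_z)$ decrease on the compact set $\mathcal W_z$. Their maxima therefore decrease to the maximum of their limit, and dominated convergence applies. If $p=1$ and all the measures are probabilities, (Shift) is immediate. We now prove the converse and uniqueness.

*Step 1: The marginal.* Consider the measurable $E\subseteq Z$ such that

$$I(r)^p=I(r1_E)^p+I(r1_{E^c})^p\quad\text{for all }r. \tag{2}$$

By (Add$_p$), they include the algebra of finite unions of cells. If $E_k\to E$ monotonically, then (Down) gives

$$|I(r1_{E_k})-I(r1_E)|\le\|r\|\,I(1_{E_k\triangle E})\to0,$$

and the same holds for the complements. By the monotone class theorem, (2) holds for every measurable $E$.

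Thus $\nu_r(E)=I(r1_E)^p$ is finitely additive, and it is countably additive by the same estimate. The measure $\mu=\nu_1$ is a probability, and $\nu_r\le\|r\|^p\mu$.

*Step 2: Interim functionals.* Embed $\Theta$ as a dense $G_\delta$ subset of a compact metric space $(\bar\Theta,d)$. Let $\mathcal G$ be the set of nonnegative continuous functions on $\bar\Theta$, regarded also as acts. Let $E_n(z)$ be the cell of $\mathcal Z_n$ containing $z$. For each $g\in\mathcal G$, martingale convergence shows that

$$v_z(g)=\lim_{n\to\infty}\frac{I(g1_{E_n(z)})}{I(1_{E_n(z)})}$$

exists almost everywhere, and that $v_z(g)^p$ is a density of $\nu_g$ with respect to $\mu$.

Each ratio is monotone, sublinear, and 1-Lipschitz in $g$, and $\mathcal G$ is separable. Hence, outside one Borel null set, the limit exists for all $g\in\mathcal G$ and has these three properties. Also $v_z(1)=1$.

*Step 3: Beliefs.* Let $\mathcal W_z$ consist of the nonnegative measures $q$ on $\bar\Theta$ with $q(g)\le v_z(g)$ for all $g\in\mathcal G$. This is a compact, convex, solid set of subprobabilities. Countably many $g$ suffice to define it, so the graph is measurable.

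The map $f\mapsto v_z(f^+)$ is sublinear on the continuous functions on $\bar\Theta$, and any linear functional it dominates is positive. The Hahn–Banach and Riesz theorems give

$$v_z(g)=\max_{q\in\mathcal W_z}q(g),\qquad g\in\mathcal G. \tag{3}$$

Taking $g=1$ shows that $\mathcal W_z$ contains a probability.

Write $\bar\Theta\setminus\Theta$ as a countable union of compact sets $H_j$. The functions $g_{jk}=(1-k\,d(\cdot,H_j))^+$ decrease to zero on $\Theta$ as $k\to\infty$. By (Down), $\int v_z(g_{jk})^p\,d\mu=I(g_{jk})^p\to0$. So, for almost every $z$, every $q\in\mathcal W_z$ vanishes on every $H_j$.

For measures carried by $\Theta$, weak convergence on $\Theta$ and on $\bar\Theta$ agree. On the exceptional null set, redefine $\mathcal W_z$ to be the subprobabilities carried by one fixed point of $\Theta$. Then $\mathcal W$ is a solid weighted belief correspondence.

*Step 4: All acts.* Put $J=I_{p,\mu,\mathcal W}$. By (3) and (Add$_p$), $I$ and $J$ agree on acts of the form $\sum_{E\in\mathcal Z_n}1_Eg_E$ with $g_E\in\mathcal G$.

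Let $X=(\prod_n\mathcal Z_n)\times\bar\Theta$, a compact metrizable space, and let $\iota(z,\theta)=((E_n(z))_n,\theta)$. The map $\iota$ generates the $\sigma$-algebra on $Z\times\Theta$. Every member of $\mathcal D_+$ is therefore $f\circ\iota$ for some bounded Borel $f\ge0$. We write $I(f)$ for $I(f\circ\iota)$, and likewise for $J$.

A continuous $f\ge0$ is a uniform limit of continuous functions that depend on finitely many cell coordinates and on $\theta$. Hence $I(f)=J(f)$. By (Down), equality extends to bounded upper semicontinuous $f\ge0$. By homogeneity, it remains to show that, for Borel $0\le f\le1$,

$$I(f)=\sup\{I(u):0\le u\le f,\ u\text{ upper semicontinuous}\}, \tag{4}$$

and that the same holds for $J$. The argument for $J$ is identical, so we give it for $I$.

For $B\subseteq X\times[0,1]$, let $h_B(x)=\sup\{t:(x,t)\in B\}$, with $\sup\emptyset=0$. Define

$$\gamma(B)=\inf\{I(g):g\text{ Borel},\ h_B\le g\le1\}.$$

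The infimum is attained at the pointwise infimum of a minimizing sequence.

Suppose $B_k\uparrow B$, with minimizers $g_k$. The functions $\inf_{j\ge k}g_j$ are also minimizers, and they increase to a majorant of $h_B$. So (Up) gives $\gamma(B_k)\to\gamma(B)$.

Suppose $B_k\downarrow B$ are compact. The functions $h_{B_k}$ are then upper semicontinuous and decrease to $h_B$. For each $i$, choose continuous $g_{ij}\downarrow h_{B_i}$ as $j\to\infty$. The continuous functions $\min_{i\le k}g_{ik}$ majorize $h_{B_k}$ and decrease to $h_B$. So (Down) gives $\gamma(B_k)\to\gamma(B)$.

Choquet's theorem, applied to $\{(x,t):t\le f(x)\}$, now yields (4). Hence $I=J$.

*Step 5: Probabilities.* Suppose $p=1$ and (Shift) holds. The two sides of $v_z(g+1)\le v_z(g)+1$ have the same integral. By separability, they are equal for all $g\in\mathcal G$ outside one null set. A measure attaining (3) at $g+1$ must then have mass one and attain (3) at $g$.

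Thus (3) still holds almost everywhere when $\mathcal W_z$ is replaced by the set $\mathcal Q_z$ of probabilities it contains. Step 4 gives $I=I_{1,\mu,\mathcal Q}$.

*Step 6: Uniqueness.* Any representation has $\mu(E)=I(1_E)^p$. The values $I(g1_E)^p$ determine $\max_{q\in\mathcal W_z}q(g)$ for all $g\in\mathcal G$, outside one null set.

Let $f$ be continuous on $\bar\Theta$. Over a solid set, $\max q(f)=\max q(f^+)$. Over a set of probabilities, $\max q(f)=\max q(f+\|f\|)-\|f\|$. In either class the support function is determined, and so is the compact convex set. ∎

### A.2 Proof of Theorem 1

Given the representation, L1 and L2 are immediate. If $\mu(E)=0$, then $\succsim_E$ is complete indifference. Otherwise L3 holds with $U_E(\delta)=\mu(E)^{-1}\int_E\inf_{q\in\mathcal Q_z}q(\delta_z)\,d\mu$. For a constant $K\ge\delta$, the value of $\delta$ is $K-I_{1,\mu,\mathcal Q}(K-\delta)$, so L4 follows from (Up) and (Down).

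Conversely, let $\mu$ be the measure in L1. If $\succsim_E$ is complete indifference, then $1_E\sim0$ and so $\mu(E)=0$. Set $U_E=0$ for such cells. Each $U_E(\delta)$ depends only on the restriction of $\delta$ to $E$.

As in Lim and Park's proof, replace $\delta$ by the constant $U_E(\delta)$ on each cell of $\mathcal Z_n$ in turn. By L2, every replacement preserves indifference. By L1, $\delta$ is therefore indifferent to the constant

$$V(\delta)=\sum_{E\in\mathcal Z_n}\mu(E)U_E(\delta).$$

Constants are strictly ranked, so $V$ does not depend on $n$ and represents $\succsim$. The map $I(r)=-V(-r)$ is a regret functional satisfying (Add$_1$) and (Shift). Axiom L4 with constant $\beta$ gives (Up) and (Down). Since $V(\delta)=K-I(K-\delta)$, Lemma A.1 gives the representation and its uniqueness. ∎

### A.3 Proof of Theorems 2 and 3

Say that $I$ *represents* $C$ if $C(M)=\arg\min_{\delta\in M}I(\overline M-\delta)$ for every menu. We call $I(\overline M-\delta)$ the *score* of $\delta$. Under such a representation, $B$ is null exactly when $I(1_B)=0$.

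Throughout, $C$ is non-trivial, and we fix an event $A_0$ such that $A_0$ and $A_0^c$ are non-null. A rich $C$ represented by a regret functional is automatically non-trivial.

For a nonempty finite $R\subset\mathcal D_+$, its *padded menu* is

$$-\big(R\cup\{K1_{A_0},K1_{A_0^c}\}\big),\qquad K\text{ large}.$$

Its frontier is zero. If a regret functional represents $C$, then for large $K$ the chosen acts correspond to its minimizers on $R$.

The first lemma adapts the reduction in Stoye (2011) to our domain.

**Lemma A.2.** *Axiom R1 holds if and only if a regret functional represents $C$. That functional is unique.*

*Proof.* Suppose $I$ represents $C$. Monotonicity and INA are immediate. Independence follows from homogeneity, mixture continuity from the Lipschitz property, and ambiguity aversion from convexity. Padded menus reveal the constant that ties with each $r$, so $I$ is unique.

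Now assume R1. Independence gives $C(\lambda M)=\lambda C(M)$ for all $\lambda>0$, and then $C(M+\psi)=C(M)+\psi$. It therefore suffices to study menus with frontier zero. For finite $R\subset\mathcal D_+$ with pointwise minimum zero, write $c(R)=-C(-R)$.

*An ordering.* Monotonicity, INA, and non-triviality give $c(\{0,1_{A_0},1_{A_0^c}\})=\{0\}$. By mixture continuity, $c(\{\varepsilon,1_{A_0},1_{A_0^c}\})=\{\varepsilon\}$ for some $\varepsilon\in(0,1)$. Put $N_t=\{(t/\varepsilon)1_{A_0},(t/\varepsilon)1_{A_0^c}\}$, so that $c(\{t\}\cup N_t)=\{t\}$ for $t>0$.

Take a nonempty finite $R\subset\mathcal D_+$ and $t>\max_{r\in R}\|r\|$. By INA, no member of $N_t$ is chosen from $R\cup\{t\}\cup N_t$. By monotonicity, some member of $R$ is chosen. Applying INA again gives $c(R\cup N_t)\subseteq R$.

For two such values $t,t'$, INA shows that the choice from $R\cup N_t\cup N_{t'}$ meets $R$, and then that $c(R\cup N_t)=c(R\cup N_{t'})$. Call this set $c^*(R)$. By INA, $c^*$ extends $c$, and $c^*(R')\cap R\in\{c^*(R),\emptyset\}$ whenever $R\subseteq R'$.

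A choice correspondence on all finite sets with this last property selects the minimal elements of a complete and transitive relation $\preceq$ (Arrow, 1959). Here $\preceq$ is invariant to positive scaling, and $r\le s$ implies $r\preceq s$.

We have $1\prec\varepsilon^{-1}1_{A_0}\preceq\varepsilon^{-1}$. If two distinct positive constants were indifferent, scaling and monotonicity would make all positive constants indifferent. Hence nonnegative constants are strictly ranked by size.

*Certainty equivalents.* Let $r\prec s$ and $h\in\mathcal D_+$. Apply mixture continuity with $M=-(\{s\}\cup N_t)$ and $t$ large. It gives $\lambda\in(0,1)$ such that

$$r\prec\lambda s+(1-\lambda)h,\qquad\text{and}\qquad\lambda r+(1-\lambda)h\prec s\ \text{ or }\ \lambda r+(1-\lambda)h=s. \tag{5}$$

Define $I(r)=\inf\{t\ge0:r\preceq t\}$, so that $I(t)=t$ for constants. Let $r$ be nonconstant. If $r\prec I(r)$, then $I(r)>0$, and (5) with $h=0$ gives $r\prec\lambda I(r)$. If $I(r)\prec r$, then (5) with $h=I(r)+1$ gives $I(r)+1-\lambda\prec r$. Both contradict the definition of $I(r)$.

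Thus $r$ is indifferent to $I(r)$. It follows that $I$ represents $C$ and is monotone and positively homogeneous.

*Subadditivity.* If $I(r)=I(s)$, ambiguity aversion gives $I(\lambda r+(1-\lambda)s)\le I(r)$. With homogeneity, this proves $I(r+s)\le I(r)+I(s)$ whenever $I(r),I(s)>0$.

Suppose $I(r)=0$ and $\eta\in(0,1)$. By (5) with $s=\eta$ and $h=1$, some $r'=\lambda r+1-\lambda$ satisfies $1-\lambda\le I(r')\le\eta$. Then $r'/\lambda\ge r$ and $0<I(r'/\lambda)\le\eta/(1-\eta)$. Replacing acts of value zero by such majorants and letting $\eta\to0$ covers the remaining cases. ∎

In the next four lemmas, R1 is assumed and $I$ is the functional from Lemma A.2.

**Lemma A.3.**

*(i) R3 is equivalent to (Up) and (Down). It always holds on finite spaces.*

*(ii) R4 is equivalent to (Shift).*

*(iii) R5 is equivalent to additivity of $I$ on the $Z$-measurable members of $\mathcal D_+$.*

*Proof.* (i) Let $m$ be the lowest score in a menu with frontier zero. By padding, every $m>0$ occurs. For $r_k=-\delta_k$, the first clause of R3 says that $I(r_k)\le m$ passes to increasing limits. The second says that $I(r_k)\ge m$ passes to the decreasing limits allowed in (Down). This proves the equivalence. On finite spaces pointwise convergence is uniform, and $I$ is Lipschitz.

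(ii) The menus in R4 have constant frontier. Under (Shift), the score of the mixture is the corresponding average of the two scores, so R4 holds.

Conversely, let $r$ be simple with $x=I(r)>0$, and let $r'=\lambda r+(1-\lambda)x$. Then $I(r')\le x$. Let $Y$ consist of $0$, $x$, and the values of $r$ and $r'$. Consider the negative of the set

$$\{r,x,r'\}\cup\{y1_{A_0}+K1_{A_0^c},\ K1_{A_0}+y1_{A_0^c}:y\in Y\}.$$

This menu offers the payoffs $-(Y\cup\{K\})$ at every point. If $I(r')<x$ and $K$ is large, only $-r'$ is chosen, contrary to R4. So $I(r')=x$ for every $\lambda\in(0,1)$, which by homogeneity is (Shift) for $r$.

If $I(r)=0$, (Shift) follows from monotonicity and subadditivity. Uniform approximation extends it to all acts.

(iii) Under additivity, choice from a $Z$-measurable menu maximizes $K-I(K-\delta)$. This quantity depends neither on the menu nor on the large constant $K$, so R5 holds.

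Conversely, suppose first that some measurable $E\subseteq Z$ and its complement are non-null. We may then pad using $A_0=E$. For $Z$-measurable $r,s\ge0$, R5 gives $-r\in C(\{-r,-s\})$ if and only if $I(r)\le I(s)$. Choice commutes with translation, so $I(r)=I(s)$ implies $I(r+h)=I(s+h)$ for $Z$-measurable $h\ge0$. Applying this twice gives

$$I(r+h)=I(I(r)+h)=I(r)+I(h).$$

If there is no such $E$, every finite measurable partition of $Z$ has exactly one non-null member. Simple $Z$-measurable acts are then constant outside a null event, and additivity follows by uniform approximation. ∎

The next lemma extracts the content of separability. Part (ii) uses acts that move the frontier and are not chosen.

**Lemma A.4.** *Assume R2, and let $E$ be a cell. Let $a,b\in\mathcal D_+$ vanish outside $E$, and let $h,k\in\mathcal D_+$ vanish on $E$.*

*(i) If $I(a+h)=I(a+k)$, then $I(a+h)\le I(b+h)$ if and only if $I(a+k)\le I(b+k)$.*

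*(ii) If $E$ is inconclusive and $I(h)=I(k)$, then $I(a+h)=I(a+k)$.*

*Proof.* For (i), apply R2 to the padded menu of $\{a+h,a+k\}$, with $\delta=-a$, $\beta=-b$, $\phi=-h$, and $\phi'=-k$. Neither added act changes the frontier.

For (ii), split $E$ into disjoint non-null events $A$ and $B$. We first show that, for any $a$ as in the statement and any $t\in\mathcal D_+$ vanishing outside $A$,

$$I(a+h)=I(a+k)\quad\Longrightarrow\quad I(a+t+h)=I(a+t+k). \tag{6}$$

Let $M$ be the padded menu of $\{a+h,a+k\}$. Choose $K$ so that $KI(1_{A_0})$, $KI(1_{A_0^c})$, and $KI(1_B)$ all exceed both $I(a+t+h)$ and $I(a+t+k)$. With $\delta,\phi,\phi'$ as above, both $\delta_E\phi$ and $\delta_E\phi'$ lie in $C(M)$.

Take $\beta=t-K1_B$. Adding either $\beta_E\phi$ or $\beta_E\phi'$ to $M$ moves the frontier from $0$ to $t$. The new act has regret at least $K1_B$, so it is not chosen. Neither are the padding acts. Therefore

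$$\begin{aligned}\delta_E\phi\in C(M\cup\{\beta_E\phi\})&\iff I(a+t+h)\le I(a+t+k),\\ \delta_E\phi'\in C(M\cup\{\beta_E\phi'\})&\iff I(a+t+k)\le I(a+t+h).\end{aligned}$$

At least one of the two inequalities holds. By R2, both do, which proves (6).

The same argument applies with $A$ and $B$ exchanged. Starting from $I(h)=I(k)$, first add $a1_A$ and then add $a1_B$. ∎

**Lemma A.5.** *If $C$ is rich and satisfies R2, then (Add$_p$) holds for a unique $p\in[1,\infty)$.*

*Proof.* Fix $n$ large enough for Definition 1. There are at least two inconclusive cells in $\mathcal Z_n$. Take any two, $E$ and $E'$. The remainder $G=(E\cup E')^c$ is non-null. Let $e,e',g$ be the multiples of $1_E,1_{E'},1_G$ on which $I$ equals one. Define

$$F(x,y)=I(xe+ye'),\qquad x,y\ge0.$$

This function is continuous, monotone, and homogeneous of degree one, with $F(x,0)=F(0,x)=x$.

Let $a$ vanish outside $E$ and let $h$ vanish on $E$. Apply Lemma A.4(ii) first at $E$ and then at $E'$:

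$$I(a+h)=I\big(a+I(h)e'\big)=I\big(I(a)e+I(h)e'\big).$$

Together with the symmetric argument, this gives, for every $r$,

$$I(r)=F\big(I(r1_E),I(r1_{E^c})\big)=F\big(I(r1_{(E')^c}),I(r1_{E'})\big). \tag{7}$$

Evaluating $I(xe+yg+we')$ in both ways yields

$$F(x,F(y,w))=F(F(x,y),w).$$

Suppose $F(1,1)=1$. Lemma A.4(i) with $a=e$, $b=0$, $h=e'$, and $k=0$ would then give $I(e)\le I(0)$, which is false. With subadditivity, we get $1<F(1,1)\le2$. Write $F(1,1)=2^{1/p}$ with $p\in[1,\infty)$.

We solve for $F$ following Bohnenblust (1940). Set $s_1=1$ and $s_{m+1}=F(s_m,1)$, a nondecreasing sequence. Associativity gives $s_{m+l}=F(s_m,s_l)$. Homogeneity and induction then give $s_{ml}=s_ms_l$. If $2^j\le m^i<2^{j+1}$, it follows that

$$2^{j/p}\le s_m^i\le2^{(j+1)/p}.$$

Letting $i\to\infty$ gives $s_m=m^{1/p}$. Hence $F(m^{1/p},l^{1/p})=(m+l)^{1/p}$. By homogeneity and continuity, $F(x,y)=(x^p+y^p)^{1/p}$.

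By (7), identity (2) holds at both $E$ and $E'$ with this $p$. At a non-null set with non-null complement, (2) can hold for at most one exponent, as one sees by taking $r=1$. The exponent is therefore the same for all inconclusive cells of $\mathcal Z_n$.

Use (2) to split off these cells one at a time. What remains consists of null cells and at most one conclusive cell. This proves the identity in (Add$_p$) for $\mathcal Z_n$.

That identity implies the same identity, with the same exponent, for every coarser partition. By uniqueness of the exponent, $p$ does not depend on $n$. ∎

For Theorem 2(ii), we use Lim and Park's device of equalizing scores by adding a constant outside a cell.

**Lemma A.6.** *Axioms R2, R4, and R5 imply (Add$_1$).*

*Proof.* Let $f\in\mathcal D_+$ be $Z$-measurable, and let $K\ge f$ be constant. By Lemma A.3,

$$I(r)+K=I(r+K)\le I(r+f)+I(K-f)=I(r+f)+K-I(f).$$

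With subadditivity, this gives $I(r+f)=I(r)+I(f)$ for every $r\in\mathcal D_+$.

It suffices to prove $I(a+h)\ge I(a)+I(h)$ whenever $a$ vanishes outside a cell $E$ and $h$ vanishes on $E$. By monotonicity we may assume $I(a),I(h)>0$, so that $E$ and $E^c$ are non-null.

Choose a nonnegative multiple $k$ of $1_{E^c}$ with $I(a+k)=I(a+h)$. For $\eta\in(0,1)$, choose a multiple $b$ of $1_E$ with $I(b)=\eta I(a)$. Then $I(a+k)>I(b+k)$. Lemma A.4(i) gives

$$I(a+h)>I(b+h)=\eta I(a)+I(h).$$

Let $\eta\to1$. ∎

The last lemma gives the necessity of separability.

**Lemma A.7.** *Let a regret functional $I$ represent $C$. Suppose $I(r)=H(I(r1_E),I(r1_{E^c}))$ for all $r$, where $H$ is strictly increasing in its second argument. Then R2 holds at $E$.*

*Proof.* If $\delta_E\phi,\delta_E\phi'\in C(M)$, they have equal scores and identical regret on $E$. So $I$ takes the same value on their regrets restricted to $E^c$.

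Adding $\beta_E\phi$ or $\beta_E\phi'$ produces the same frontier, namely $\max\{\overline M,\beta\}$ on $E$ and $\overline M$ on $E^c$. Against this frontier, $\delta_E\phi$ and $\delta_E\phi'$ have equal scores, and so do $\beta_E\phi$ and $\beta_E\phi'$. Each member of $M$ has the same score in the two enlarged menus. The equivalence in R2 follows. ∎

*Proof of Theorem 3.* Under R1–R3 and richness, Lemmas A.2, A.3(i), and A.5 give a unique regret functional satisfying (Up), (Down), and (Add$_p$), with $p$ unique. Lemma A.1 gives the representation and the remaining uniqueness claims. Conversely, a power regret representation satisfies R1–R3 by Lemmas A.1, A.2, A.3(i), and A.7.

By richness, some cell $E$ has $m=\mu(E)\in(0,1)$. By Lemma A.3(iii), R5 requires $m^{1/p}+(1-m)^{1/p}=1$, and hence $p=1$. If $p=1$, then $I$ is expectation under $\mu$ on $Z$-measurable acts, so R5 holds. ∎

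*Proof of Theorem 2.* A dynamically consistent minimax regret representation of a non-trivial $C$ satisfies R1–R5 by Lemmas A.1, A.2, A.3, and A.7.

For sufficiency in (i), take the representation from Theorem 3 and a cell $E$ with $m=\mu(E)\in(0,1)$. Axiom R4 gives (Shift). Applied to $r=t1_E$ and the constant $1$, this reads

$$\big(m(1+t)^p+1-m\big)^{1/p}=1+t\,m^{1/p},\qquad t\ge0.$$

Taking right derivatives at $t=0$ gives $m=m^{1/p}$, so $p=1$. For sufficiency in (ii), Lemma A.6 gives (Add$_1$) directly.

In both cases $I$ satisfies (Up), (Down), (Add$_1$), and (Shift). Lemma A.1 gives $(\mu,\mathcal Q)$. Uniqueness follows from Lemmas A.1 and A.2. ∎

### A.4 Proof of Proposition 1

Under R1, an event is non-null exactly when it meets $T$. If $m=1$, every $Z$-measurable act is constant outside a null event, so R5 holds by Lemma A.3(iii). If $m\ge3$ and $\ell\le1$, then $C$ is rich and Theorem 2(i) applies. Thus (b) implies (a).

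Suppose (b) fails. Then there are distinct $z_1,z_2$ that either are the only realizations with $T_z\ne\emptyset$ or satisfy $|T_{z_1}|=|T_{z_2}|=1$. Put $v_z(r)=\max_{\theta\in T_z}r(z,\theta)$, with $v_z=0$ when $T_z$ is empty. Let $C$ be represented by

$$I(r)=\frac1{m+1}\Big(\sum_zv_z(r)+\max\{v_{z_1}(r),v_{z_2}(r)\}\Big).$$

This is a regret functional satisfying (Shift), and its set of non-null points is $T$. So R1, R3, and R4 hold. Axiom R5 fails, because

$$I(1_{\{z_1\}})=I(1_{\{z_2\}})=\frac2{m+1},\qquad I(1_{\{z_1,z_2\}})=\frac3{m+1}.$$

It remains to check R2. Lemma A.7 applies at every $z\notin\{z_1,z_2\}$, with $H(x,y)=x+y$. If $m=2$, it also applies at $z_1$ and $z_2$, with $H(x,y)=(x+y+\max\{x,y\})/2$.

In the remaining case, $z\in\{z_1,z_2\}$ and $T_z=\{\theta\}$. Then $I$ depends on $r_z$ only through $r(z,\theta)$, and is strictly increasing in it. If $\beta(z,\theta)>\delta(z,\theta)$, each of the two acts in R2 is strictly beaten by its newly added counterpart, so neither is chosen. Otherwise the frontier on $T$ is unchanged and the added act is no better than its counterpart, so both remain chosen. Hence R2 holds, and (a) fails. ∎

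### A.5 Proof of Corollary 1

Take $I=I_{p,\mu,\mathcal W}$ from Theorem 3. For $r\in\mathcal D_+$, let $\bar r(\theta)=\int r(z,\theta)P_\theta(dz)$. Since $C$ is risk-based, the padded menu of $\{r,\bar r\}$ shows that $I(r)=I(\bar r)$.

Let $g,g'\in\mathcal D_+$ depend only on $\theta$ and vanish unless $1/k\le P_\theta(E)\le1-1/k$. The act

$$r=\frac{g\,1_E}{P_\theta(E)}+\frac{g'\,1_{E^c}}{P_\theta(E^c)}$$

is bounded. Applying (2) to it gives $I(g+g')^p=I(g)^p+I(g')^p$. Letting $k\to\infty$ and using (Up) extends this identity to all $g,g'\in\mathcal D_+$ that depend only on $\theta$.

Taking $g=g'=1$ gives $p=1$, so $I$ is additive on such acts. By (Up), $\pi(B)=I(1_{Z\times B})$ is a probability measure on $\Theta$. Uniform approximation gives $I(r)=I(\bar r)=\int\bar r\,d\pi$. Minimizing $I(\overline M-\delta)$ over $M$ is therefore the same as maximizing $\int U(\delta,\theta)\,\pi(d\theta)$. ∎
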